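\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem*{remark*}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\List}{\mathtt{LR}}
\DeclareMathOperator{\OV}{\mathtt{OV}}
\DeclareMathOperator{\supp}{supp}

\title{Overlap and stability in learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
By a theorem of Chase, Moran and Yehudayoff ('23), the best achievable probability that two independent runs of a learner return the same predictor is $1/L$, where $L$ is the list replicability number of the class. We ask how many accurate predictors each run must return so that two runs \emph{have one in common} with probability arbitrarily close to $1$. The runs share no data and no randomness, and they do not communicate.

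We prove that for every class the answer is $(1+o(1))\sqrt L$. If the two runs may use different algorithms, which return $a$ and $b$ predictors, then overlap is possible exactly when $ab\ge L$. For a single algorithm that returns $a$ predictors, the projective plane bound $L\le a^2-a+1$ is necessary, and it can be attained if and only if $a\le 3$. For $m$ runs, the answer is $L^{1-1/m}$ up to an absolute constant factor.

The lower bounds turn overlapping learners into globally stable ones. The sharp upper bound is based on quasirandom Steiner systems, and its analysis combines weak regularity with the R\"odl nibble.
\end{abstract}

\maketitle

\section{Introduction}

Two laboratories study the same population. Each collects its own data, tosses its own coins, and reports a predictor. Chase, Moran and Yehudayoff~\cite{CMY} determined how often the two reports can be made identical. They associated with every concept class a number $L$, its \emph{list replicability number},\footnote{List replicability was introduced independently by Dixon, Pavan, Vander Woude and Vinodchandran~\cite{DPVV}.} and proved that the best global stability~\cite{BLM} achievable for the class is $1/L$. Using a fixed-point theorem, they also showed that $L$ is at least the VC dimension. So, in general, no amount of data makes exact agreement likely.

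A laboratory, however, can report a few accurate predictors instead of one, and regard its study as confirmed if the other laboratory reports at least one of them. This suggests the following question.

\begin{tcolorbox}
\begin{center}
How long must the reports be?
\end{center}
\noindent{\em Each of two independent runs outputs a set of accurate predictors. How large must the sets be so that they intersect with probability arbitrarily close to one?}
\end{tcolorbox}

Two solutions are immediate. A laboratory can report all the frequent outputs of a list replicable learner, which takes $L$ predictors. Or it can execute this learner several times and rely on the birthday paradox, which takes on the order of $\sqrt{L\log(1/\delta)}$ predictors for failure probability $\delta$. For small $\delta$, the second solution is no better than the first.

Our main result is that the correct length is $(1+o(1))\sqrt L$, for every class. The length does not depend on the accuracy or on the failure probability; these affect only the sample size. The leading constant is optimal, because reports of length $c\sqrt L$ cannot guarantee an intersection with probability above $c^2$.

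Our second contribution consists of two exact results. If the laboratories play different roles, with reports of lengths $a$ and $b$, then they can succeed exactly when $ab\ge L$. If they use the same algorithm, then the natural candidate for an optimal solution is to report a line of a projective plane. We show that a learner can match the parameters of the Fano plane, and that it cannot match those of any larger plane.

Square roots and projective planes are familiar from distributed computing. There, a \emph{quorum system} is a family of pairwise intersecting sets of servers, and a balanced system on $L$ servers can have quorums of size about $\sqrt L$ and no smaller~\cite{Mae,NW} (for birthday-type systems see~\cite{MRWW}). In our setting the servers are the predictors on the list, and the difficulty is that the two runs do not know the list. A predictor that is rarely output may be seen by one run and missed by the other, and almost all of the list may be in this state at once.

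\section{Main definitions}

We follow the notation of~\cite{CMY}. The domain $X$ is countable, a predictor is a function $X\to\{\pm\}$, and $\mc H\subseteq\{\pm\}^X$ is a nonempty class. We order the predictors lexicographically. The loss of $h$ under a distribution $\mc D$ on $X\times\{\pm\}$ is $L_{\mc D}(h)$, and $\mc D$ is realizable if $\inf_{h\in\mc H}L_{\mc D}(h)=0$. A predictor is \emph{$\eps$-accurate} if $L_{\mc D}(h)\le\eps$. Learners may be randomized. A learner receives an i.i.d.\ sample from $\mc D$, whose size may depend on all parameters except $\mc D$.

\subsection{Stability and lists}

The \emph{global stability parameter} $\rho(\mc H)$ is the supremum of all $\rho$ with the following property. For every $\eps>0$ there is a learner that, under every realizable $\mc D$, outputs one particular $\eps$-accurate predictor $h_{\mc D}$ with probability at least $\rho$.

The \emph{list replicability number} $\List(\mc H)$ is the least $L$ with the following property. For all $\eps,\delta>0$ there is a learner such that every realizable $\mc D$ has a list of at most $L$ predictors, all $\eps$-accurate, that contains the output with probability at least $1-\delta$. If there is no such $L$, then $\List(\mc H)=\infty$.

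\begin{theorem*}[\cite{CMY}]
For every class $\mc H$,
\begin{equation}\label{eq:CMY}
\rho(\mc H)=1/\List(\mc H).
\end{equation}
\end{theorem*}

\subsection{Overlap}

A \emph{shortlist learner of size $a$} is a learner whose output is a set of at most $a$ predictors.

\begin{definition}
Shortlist learners $\mc A_1,\dots,\mc A_m$ are \emph{$(\eps,\delta)$-overlapping} for $\mc H$ if the following holds for every realizable $\mc D$. When they are executed on independent samples with independent internal randomness, with probability at least $1-\delta$ all the predictors they output are $\eps$-accurate and some predictor belongs to all $m$ outputs.
\end{definition}

The case of main interest is that of two runs of one algorithm. In this case the runs need not know about each other, and any two of many laboratories can compare their reports.

\begin{definition}[Overlap number]
The \emph{overlap number} $\OV(\mc H)$ is the least $a$ such that for all $\eps,\delta>0$ there is a shortlist learner of size $a$, two copies of which are $(\eps,\delta)$-overlapping for $\mc H$. With $m$ copies instead of two, we denote this number by $\OV_m(\mc H)$.
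\end{definition}

For shorter reports we can still ask for the best probability of overlap. Let $\rho_a(\mc H)$ be the supremum of all $p$ such that for every $\eps>0$ there is a shortlist learner of size $a$, two copies of which are $(\eps,1-p)$-overlapping.

\subsection{Comparison to other notions}

The idea of measuring the stability of a set-valued procedure by asking that its outputs intersect appears in the work of Soloff, Barber and Willett~\cite{SBW} on classification, and in its extension to model selection~\cite{ASW}. These are the closest definitions we know of. They concern the removal of a single training point, and their selection rule, the inflated argmax, returns all the candidates when the candidates are tied. Our question is about independent samples, and about how small the output can be kept in the worst case, ties included.

Other ways around the impossibility result of~\cite{CMY} use some coordination between the runs. Replicable learners~\cite{ILPS} share their random bits, and Hopkins and Moran~\cite{HM} showed that about $\log L+\log(1/\delta)$ shared bits suffice. In the related problem of consistent rounding, Dunkelman et al.~\cite{DGK} let one party send a few bits to the other. Asking only for two nearby predictors does not remove the need for shared randomness~\cite{HIY}. To the best of our knowledge, overlap numbers have not been studied before.

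\section{Main results}

\subsection{The square-root law}

The list replicability number determines the overlap number asymptotically.

\begin{theorem}\label{thm:main}
For every class $\mc H$ with $L=\List(\mc H)$,
$$\sqrt L\ \le\ \OV(\mc H)\ \le\ (1+o(1))\sqrt L,$$
where $o(1)$ depends only on $L$ and tends to zero as $L\to\infty$.
\end{theorem}

The lower bound includes the case $L=\infty$. For an example, the cube $\{\pm\}^d$ has $L=d$ by~\cite{CMY}. So it is enough that each run reports about $\sqrt d$ of the $2^d$ predictors. By a theorem of Blondal et al.~\cite{BHHLT}, the same answer holds for every extremal class of VC dimension $d$ on a finite domain.

Theorem~\ref{thm:main} also describes what happens for shorter reports, and thus extends~\eqref{eq:CMY} to every report length.

\begin{corollary}\label{cor:curve}
For every class $\mc H$ with $L=\List(\mc H)<\infty$, uniformly in $a\ge 1$,
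$$\rho_a(\mc H)=(1-o(1))\min\{1,a^2/L\}.$$
\end{corollary}

For comparison, two independent collections of $\sqrt L$ uniform draws from a list of size $L$ intersect with probability only about $1-1/e$.

\subsection{Exact thresholds}

{\em What if the two laboratories play different roles?} The original study may, for instance, afford a long report, while the replications should be brief. In this case we get the exact tradeoff.

\begin{theorem}\label{thm:product}
The following are equivalent for a class $\mc H$ and integers $a,b\ge1$:
\begin{enumerate}
\item For all $\eps,\delta>0$, there is an $(\eps,\delta)$-overlapping pair of shortlist learners for $\mc H$ of sizes $a$ and $b$.
\item $ab\ge\List(\mc H)$.
\end{enumerate}
\end{theorem}

A single algorithm cannot do quite as well. A projective plane whose lines have size $a$ has $a^2-a+1$ points. {\em Can a learner with reports of length $a$ handle lists of this size?}

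\begin{theorem}\label{thm:planes}
Let $\mc H$ be a class.
\begin{enumerate}
\item For $a\in\{1,2,3\}$, we have $\OV(\mc H)\le a$ if and only if $\List(\mc H)\le a^2-a+1$.
\item For $a\ge4$, if $\OV(\mc H)\le a$ then $\List(\mc H)\le a^2-a$.
\end{enumerate}
\end{theorem}

Thus three predictors suffice for $\{\pm\}^7$, but four do not suffice for $\{\pm\}^{13}$, although there is a projective plane with $13$ points and lines of size four.

\subsection{More runs}

As the number of runs grows, the overlap number moves from $\sqrt L$ towards $L$.

\begin{theorem}\label{thm:many}
For every class $\mc H$ with $L=\List(\mc H)$ and every $m\ge2$,
$$L^{1-1/m}\le\OV_m(\mc H)\le 2e\cdot L^{1-1/m}.$$
In addition, if $L\le a(a+1)/2$ then $\OV(\mc H)\le a$.
\end{theorem}

The last statement gives the explicit bound $\OV(\mc H)\le\lceil\sqrt{2L}\,\rceil$. Most of the work in this text goes into removing the factor $\sqrt2$.

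\begin{remark*}
{\em Apart from default outputs, our learners only pass on predictors produced by a given learner, and so does the proof of~\eqref{eq:CMY}. Hence all the results also hold when every learner involved is required to be proper.}
\end{remark*}

\subsection{A combinatorial picture}

The upper bounds come from a game that does not involve learning. There are $N\ge L$ slots, and each slot contains a predictor. Each slot also has a \emph{reliability} in $[0,1]$, and all but at most $L-1$ slots have reliability $1$. Two players see the reliabilities up to tiny errors. Each of them chooses a few slots, and they win if both choose some slot of positive reliability.

For Theorem~\ref{thm:main}, we take $N$ slightly larger than $L$. The slots are the blocks of a Steiner system with large constant block size, so every vertex lies in about $\sqrt N$ blocks. A player chooses a reliability level and a vertex $r$. She takes the blocks through $r$ that are reliable at her level, and extends them, using other blocks that are reliable at her level, to a cover of all the vertices that the other player might choose. The player with the higher level then covers the vertex of the other by a block that both have taken.

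Suppose that a fraction $d$ of the blocks are reliable at the chosen level. The blocks through $r$ cost about $d\sqrt N$ and cover a fraction $d$ of the vertices. The heart of the proof is that, for an \emph{arbitrary} set of reliable blocks, $r$ can be chosen so that the extension costs only about $(1-d)\sqrt N$; see Proposition~\ref{prop:complete}.

\subsection{Future directions}

{\em Is $\OV(\mc H)$ a function of $\List(\mc H)$?} Our bounds determine it when $\List(\mc H)\le 11$ (see Section~\ref{sec:planes}), and for $\List(\mc H)=12$ they leave the two values $4$ and $5$.

The $o(1)$ term in our proof of Theorem~\ref{thm:main} decays extremely slowly. {\em What is the true second-order term?} Finally, the constant in Theorem~\ref{thm:many} is not sharp. {\em Is $\OV_m(\mc H)=(1+o(1))L^{1-1/m}$ for every fixed $m\ge3$?}

\section{Overlap mechanism}

This section provides the reductions in both directions between overlap and list replicability. We use the following form of uniform convergence. Let $Y_1,\dots,Y_T$ be i.i.d.\ random sets of size at most $a$, let $\alpha(h)=\Pr[h\in Y_1]$, and let $\hat\alpha(h)$ be the fraction of the sets that contain $h$. Expanding the square gives
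\begin{equation}\label{eq:unif}
\E\sum_h(\hat\alpha(h)-\alpha(h))^2\le a/T.
\end{equation}

\subsection{Counting}

\begin{lemma}\label{lem:count}
Let $m\ge2$ and $p>0$. Assume that for every $\eps>0$ there are shortlist learners $\mc A$ of size $a$ and $\mc A'$ of size $b$ so that $\mc A'$ and $m-1$ copies of $\mc A$ are $(\eps,1-p)$-overlapping for $\mc H$. Then
$$p\le b\cdot\big(a/\List(\mc H)\big)^{m-1}.$$
\end{lemma}

\begin{proof}
Fix $\eps$ and a realizable $\mc D$. Let $\alpha(h)$ be the probability that $h$ belongs to the output of $\mc A$, and let $h^*$ maximize $\alpha$ among the $\eps$-accurate predictors. Conditioning on the output of $\mc A'$ and taking a union bound over its members gives $p\le b\,\alpha(h^*)^{m-1}$. The learner that returns a uniformly random member of the output of $\mc A$ returns $h^*$ with probability at least $\alpha(h^*)/a$. So $\rho(\mc H)\ge(p/b)^{1/(m-1)}/a$, and~\eqref{eq:CMY} completes the proof.
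\end{proof}

Letting $p\to1$ proves the lower bounds in Theorems~\ref{thm:main},~\ref{thm:product} and~\ref{thm:many}. The lemma also gives $\rho_a(\mc H)\le a^2/\List(\mc H)$.

\subsection{Slots}

We call the elements of $[N]$ \emph{slots}. For $z\in[0,1]^N$, let $\supp(z)=\{x:z_x>0\}$. For $N\ge L$, define the compact set
$$Z(N,L)=\big\{z\in[0,1]^N: z_x<1\text{ for at most $L-1$ slots }x\big\}.$$

\begin{definition}[Meeting rules]
A \emph{rule of size $a$} on $Z\subseteq[0,1]^N$ is an arbitrary map $Q$ from $Z$ to sets of at most $a$ slots. The rules $Q_1,\dots,Q_m$ \emph{meet on $Z$} if for every $z\in Z$ and all $z^1,\dots,z^m\in Z$ that are sufficiently close to $z$,
$$Q_1(z^1)\cap\dots\cap Q_m(z^m)\cap\supp(z)\ne\emptyset.$$
They \emph{meet everywhere} if they meet on $[0,1]^N\setminus\{0\}$. We always set $Q(0)=\emptyset$.
\end{definition}

Rules that meet everywhere meet, in particular, on $Z(N,N)$.

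\begin{proposition}\label{prop:slots}
Assume that $\List(\mc H)\le L$ and that $Q_1,\dots,Q_m$ meet on $Z(N,L)$. Then for all $\eps,\delta>0$ there are $(\eps,\delta)$-overlapping shortlist learners $\mc A_1,\dots,\mc A_m$ for $\mc H$, where $\mc A_i$ has the size of $Q_i$. Equal rules yield equal learners.
\end{proposition}

The proof compares output frequencies with a grid of thresholds, an idea taken from replicable heavy hitters~\cite{ILPS,HM}.

\begin{proof}
We first claim that there is $\lambda\in(0,1)$ so that whenever $z,z^1,\dots,z^m\in Z(N,L)$ satisfy $\|z^i-z\|_\infty\le\lambda$ for all $i$, the sets $Q_i(z^i)$ share a slot $x$ with $z_x>\lambda$. Otherwise, take counterexamples with $\lambda\to0$ and pass to a subsequence along which $z$ converges to some $z^*$. Eventually the sets $Q_i(z^i)$ share a slot of $\supp(z^*)$, and all such slots have $z_x>\lambda$. This is a contradiction.

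Let $w=\frac1{8LN}$. Divide $[\frac3{8L},\frac5{8L}]$ into $N$ intervals of length $2w$, with midpoints $\theta_1,\dots,\theta_N$. For a real function $P$ on predictors and a slot $x$, let
$$z_x(P)=\min\Big\{1,\ \inf_h\frac{|P(h)-\theta_x|}{w}\Big\},$$
and let $h_x(P)$ be the first predictor $h$ with $P(h)>\theta_x$. Let $\mc A$ be a learner with list size $L$, accuracy $\eps$ and failure probability $\frac1{4L}$.

\begin{tcolorbox}
\begin{center}
Shortlist learner $\mc A_i$ from the rule $Q_i$
\end{center}
\begin{enumerate}
\item Execute $\mc A$ independently on $T$ disjoint batches of the sample.
\item Let $\hat P(h)$ be the fraction of the executions that returned $h$.
\item Output $\{h_x(\hat P):x\in Q_i(z(\hat P))\}$, or $\emptyset$ if this is undefined.
\end{enumerate}
\end{tcolorbox}

Fix a realizable $\mc D$, and let $P(h)$ be the probability that $\mc A$ returns $h$. Some member of the list of $\mc D$ has $P(h)\ge\frac3{4L}$, and every predictor outside the list has $P(h)\le\frac1{4L}$. Hence, if $\|P'-P\|_\infty\le w$, then at most $L-1$ predictors have $P'(h)\in(\frac3{8L},\frac5{8L})$, so that $z(P')\in Z(N,L)$. Moreover, every $h_x(P')$ is then defined and belongs to the list.

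By~\eqref{eq:unif}, we can choose $T$, independently of $\mc D$, so that with probability at least $1-\delta$ all $m$ learners have $\|\hat P-P\|_\infty\le\lambda w$. In this event all the reported predictors are $\eps$-accurate, and each $z(\hat P)$ is within $\lambda$ of $z(P)$. So the learners select a common slot $x$ with $z_x(P)>\lambda$. For this slot and every $h$, the numbers $\hat P(h)$ and $P(h)$ lie on the same side of $\theta_x$. All the learners therefore report $h_x(P)$.
\end{proof}

\section{The square-root law}

In this section we prove Theorem~\ref{thm:main}. By Proposition~\ref{prop:slots}, we need a rule of size $(1+o(1))\sqrt L$, two copies of which meet on $Z(N,L)$ for some $N$.

\subsection{Quasirandom Steiner systems}

A \emph{Steiner system} $S(2,t,n)$ consists of a set $V$ of $n\ge t$ vertices and a family $\mc B$ of $t$-subsets of $V$, called blocks, so that every two vertices lie in exactly one block. Each vertex lies in $q=\frac{n-1}{t-1}$ blocks, and the number of blocks is $N=nq/t$. Thus
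\begin{equation}\label{eq:sizes}
n\le tq\qquad\text{and}\qquad N\le q^2\le\tfrac t{t-1}N.
\end{equation}
We rely on two classical theorems. The second is the fractional form of Pippenger's extension of the R\"odl nibble.

\begin{theorem*}[Wilson~\cite{Wil}]
For every $t\ge2$, a system $S(2,t,n)$ exists for all sufficiently large $n\equiv1\pmod{t(t-1)}$.
\end{theorem*}

\begin{theorem*}[Pippenger, Kahn; see~\cite{Kahn,KK}]
For all $t$ and $\xi>0$ there is $\kappa>0$ so that the following holds. Let $\varphi$ be a nonnegative weighting of the edges of a finite hypergraph with edges of size at most $t$. Assume that the edges containing any given vertex have total weight at least $1$, and that the edges containing any two given distinct vertices have total weight at most $\kappa$. Then the vertices can be covered by at most $(1+\xi)\sum_e\varphi(e)$ edges.
\end{theorem*}

For $u:\mc B\to[0,1]$, denote by $\bar u$ its average, and by $u[v]$ its average over the blocks through $v$. A vertex $v$ is \emph{$\xi$-typical for $u$} if $|u[v]-\bar u|\le\xi$. Similarly, for $f:V\to[0,1]$, denote by $\bar f$ its average, and by $f[B]$ its average over the block $B$. In this notation we identify sets with their indicator functions.

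\begin{lemma}\label{lem:mix}
In every $S(2,t,n)$, for all $u$ and $f$ as above,
$$\sum_{v\in V}(u[v]-\bar u)^2\le\frac nt\qquad\text{and}\qquad\sum_{B\in\mc B}(f[B]-\bar f)^2\le\frac Nt.$$
\end{lemma}

\begin{proof}
The vertex-block incidence matrix $I$ has constant row sums and constant column sums, and $II^{\top}$ is $q-1$ times the identity plus the all-ones matrix. So $I$ and $I^\top$ have norm at most $\sqrt q$ on vectors of mean zero. The two sums are therefore at most $qN/q^2$ and $qn/t^2$.
\end{proof}

Let $\pi$ be the uniform distribution on $V^t$, and let $\nu$ be the distribution on $V^t$ of a uniformly random block in a uniformly random order. We write $\pi(F)$ and $\nu(F)$ for integrals. A \emph{box} is a set $A_1\times\dots\times A_t\subseteq V^t$. The system is \emph{$\gamma$-quasirandom} if $\nu$ and $\pi$ differ by at most $\gamma$ on every box. In this case, if $V$ is partitioned into at most $K$ parts and $F:V^t\to\mathbb R$ is constant on every product of parts, then
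\begin{equation}\label{eq:step}
|\nu(F)-\pi(F)|\le\gamma K^t\|F\|_\infty.
\end{equation}
Such systems can be obtained by the standard device of filling the blocks of one design with copies of another.

\begin{lemma}\label{lem:design}
For all $t\ge2$ and $\gamma>0$ there is an infinite arithmetic progression of values of $n$ for which a $\gamma$-quasirandom $S(2,t,n)$ exists.
\end{lemma}

\begin{proof}
By Wilson's theorem, choose $p$ so that an $S(2,t,p)$ exists and $\frac{t^2}p+\frac t{\sqrt p}\le\frac\gamma2$. For large $n\equiv1\pmod{p(p-1)}$, take an $S(2,p,n)$. On each of its $N'=\frac{n(n-1)}{p(p-1)}$ blocks $C$, independently, place a copy of the $S(2,t,p)$ using a uniformly random bijection. The result is an $S(2,t,n)$.

Fix a box $A=A_1\times\dots\times A_t$. Then $\nu(A)$ is the average of $N'$ independent variables in $[0,1]$, one for each $C$. The expectation of the variable of $C$ is the probability that a random sequence of $t$ distinct vertices of $C$ lies in $A$, which is within $t^2/p$ of $\prod_iA_i[C]$. By Lemma~\ref{lem:mix} for the $S(2,p,n)$, the average of $|A_i[C]-\bar A_i|$ over $C$ is at most $1/\sqrt p$. So $|\E\,\nu(A)-\pi(A)|\le\gamma/2$. By Hoeffding's inequality,
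$$\Pr\big[|\nu(A)-\pi(A)|>\gamma\big]\le2\exp(-\gamma^2N'/2).$$
There are at most $2^{tn}$ boxes, and $N'$ is quadratic in $n$, so the union bound applies for large $n$.
\end{proof}

For $G\subseteq\mc B$, let $\nu_G$ be the restriction of $\nu$ to the orderings of the blocks in $G$. It is a symmetric measure of total mass $\bar G$. For a partition $\mc P$ of $V$, let $f^{\mc P}$ be the function obtained by averaging $f$ on each part. The next lemma is a sparse version of the weak regularity lemma of Frieze and Kannan~\cite{FK}. We include a proof, by a boosting argument in the style of~\cite{TTV}.

\begin{lemma}\label{lem:reg}
For all $t$ and $\eta>0$ there are $K$ and $\gamma>0$ so that the following holds in every $\gamma$-quasirandom $S(2,t,n)$. For all $G\subseteq\mc B$ and $R\subseteq V$ there is a partition $\mc P$ of $V$ into at most $K$ parts, with $R$ a union of parts, so that for all $f_1,\dots,f_t:V\to[0,1]$,
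$$\big|\nu_G(f_1\otimes\dots\otimes f_t)-\nu_G(f_1^{\mc P}\otimes\dots\otimes f_t^{\mc P})\big|\le2\eta.$$
\end{lemma}

\begin{proof}
Let $J=\lceil4/\eta^2\rceil$, $K=2^{tJ+1}$ and $\gamma=1/(K^t(J\eta+1))$. The function $\psi(s)=\ln(1+e^s)$ satisfies $\max\{s,0\}\le\psi(s)\le|s|+1$ and $0\le\psi''\le\frac14$. For $F:V^t\to\mathbb R$, define the potential
$$\Psi(F)=\nu_G(F)-\pi(\psi\circ F).$$
Start with $F=0$, for which $\Psi>-1$. As long as some box $A$ satisfies
$$\big|\nu_G(A)-\pi(\one_A\cdot(\psi'\circ F))\big|>\eta,$$
replace $F$ by $F\pm\eta\one_A$, with the sign of this difference. By Taylor's theorem, $\Psi$ grows by at least $\eta^2-\eta^2/8\ge\eta^2/2$.

After at most $J$ steps, $R$ and the sides of the boxes used generate a partition $\mc P$ with at most $K$ parts. The function $F$ is constant on products of parts, and $\|F\|_\infty\le J\eta$. By~\eqref{eq:step},
$$\Psi(F)\le\nu(\psi\circ F)-\pi(\psi\circ F)\le1.$$
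So the process stops after fewer than $J$ steps. At that point, by multilinearity, $g=\psi'\circ F$ satisfies
$$\big|\nu_G(f_1\otimes\dots\otimes f_t)-\pi(g\cdot (f_1\otimes\dots\otimes f_t))\big|\le\eta$$
for all $f_i:V\to[0,1]$. The second term does not change when every $f_i$ is replaced by $f_i^{\mc P}$.
\end{proof}

\subsection{Completing a star}

Think of $G$ as the set of reliable blocks. The next proposition says that, however $G$ is chosen, the blocks of $G$ through some vertex extend to a nearly perfect cover of the typical vertices.

\begin{proposition}\label{prop:complete}
Let $0<\xi\le\frac18$ and $t\ge\xi^{-4}$. There are $\gamma>0$ and $n_0$ so that the following holds in every $\gamma$-quasirandom $S(2,t,n)$ with $n\ge n_0$. Let $G\subseteq\mc B$ have density $d=\bar G\ge4\xi$. Let $R$ be a set of vertices that are $\xi$-typical for $G$, and let $W\subseteq R$ satisfy $|W|\ge n/2$. Then there are $r\in W$ and $\mc C\subseteq G$ so that $\mc C$ covers $R$ and
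$$|\{B\in\mc C:r\notin B\}|\le\Big(1-d+\frac{14\xi}d\Big)q.$$
\end{proposition}

\begin{proof}
Let $\eta=\xi^{t+1}/(4t)$, and let $K$ and $\mc P$ be given by Lemma~\ref{lem:reg}. The bound $K$ depends only on $\xi$ and $t$, and we may assume that $\gamma$ and $1/n$ are as small as we wish in terms of $\xi$, $t$ and $K$. Let
$$\mu=1-d+3\xi\in[\xi,1].$$
For $r\in R$, let $M_r$ be the set of $v\in R\setminus\{r\}$ so that the block through $r$ and $v$ is not in $G$. Call a part $A\in\mc P$ \emph{bad for $r$} if $|M_r\cap A|>\mu|A|$. Bad parts are contained in $R$.

\medskip
\noindent{\bf Step 1: choosing $r$.}
Let $\chi(r,v)=1$ if $r\in R$ and $v$ lies in a part that is bad for $r$, and let $\chi(r,v)=0$ otherwise. Let $\beta$ be the average of $\chi$ over $V^2$. We claim that
\begin{equation}\label{eq:beta}
\beta<\frac4{\xi^2t^2}.
\end{equation}

Under $\nu$, the first two coordinates $(x_1,x_2)$ form a uniformly random pair of distinct vertices. By the definition of bad parts,
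$$\nu_G(\chi(x_1,x_2))\le(1-\mu)\beta\cdot\frac n{n-1}\le(d-3\xi)\beta+\frac1{n-1}.$$
Let $\chi_1(r)$ and $\chi_2(v)$ be the row averages and the column averages of $\chi$. Both functions are nonnegative, are supported on $R$, and have average $\beta$. Because the vertices of $R$ are typical, for $i\in\{1,2\}$ we have
$$\nu_G(\chi_i(x_i))=\frac1n\sum_v\chi_i(v)\,G[v]\ge(d-\xi)\beta.$$
So the function $\chi_0(r,v)=\chi(r,v)-\chi_1(r)-\chi_2(v)+\beta$ satisfies
$$\nu_G(\chi_0(x_1,x_2))\le-\xi\beta+\frac1{n-1}.$$
By the symmetry of $\nu_G$, the same bound holds for $\nu_G(F)$, where
$$F(x)=\binom t2^{-1}\sum_{i<j}\chi_0(x_i,x_j).$$

The function $\chi_0$ is the orthogonal projection of $\chi$ to the functions with zero row averages and zero column averages. Hence the terms of $F$ are orthogonal under $\pi$, and
$$\pi(F^2)\le\binom t2^{-1}\beta\le\frac{3\beta}{t^2}.$$
Refine $\mc P$ by splitting the vertices $r\in R$ according to which parts are bad for them. The refinement has at most $K2^K$ parts, $F$ is constant on products of its parts, and $\|F\|_\infty\le2$. By Cauchy--Schwarz and~\eqref{eq:step},
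$$\xi^2\beta^2-\frac2{n-1}\le\nu_G(F)^2\le\nu(F^2)\le\frac{3\beta}{t^2}+4\gamma(K2^K)^t.$$
If~\eqref{eq:beta} fails, then $\xi^2\beta^2-3\beta/t^2\ge4/(\xi^2t^4)$. This is impossible for small $\gamma$ and large $n$, which proves the claim.

By averaging over $W$ and by~\eqref{eq:sizes}, there is $r\in W$ whose bad parts contain at most
$$2\beta n\le\frac{8q}{\xi^2t}\le\xi q$$
vertices in total. Fix this $r$, and let $M$ be the set of vertices of $M_r$ outside its bad parts.

\medskip
\noindent{\bf Step 2: covering $M$.}
The density of $M$ in every part is at most $\mu$. So there is $f:V\to[0,1]$ with $f=1$ on $M$ and $f^{\mc P}\equiv\mu$. Define
$$D(v)=\frac1q\sum_{B\in G:\,v\in B}\ \prod_{v'\in B\setminus\{v\}}f(v'),$$
and let $S=\{v\in M:D(v)<\mu^{t-1}(d-2\xi)\}$. We have
\begin{align*}
\nu_G(\one_S\otimes f\otimes\dots\otimes f)&=\frac1n\sum_{v\in S}D(v),\\
\nu_G(\one_S\otimes\mu\otimes\dots\otimes\mu)&=\frac{\mu^{t-1}}n\sum_{v\in S}G[v].
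\end{align*}
Two applications of Lemma~\ref{lem:reg} show that these numbers differ by at most $4\eta$. Since $G[v]\ge d-\xi$ on $S$, we get $|S|\,\xi\mu^{t-1}\le4\eta n$, and so $|S|\le\xi q$.

Give each $B\in G$ the weight
$$\varphi(B)=\frac{\prod_{v\in B}f(v)}{\mu^{t-1}(d-2\xi)q}.$$
Every vertex of $M\setminus S$ receives total weight at least $1$. Two vertices lie in only one block, and its weight is at most $1/(\xi^tq)$, which tends to zero as $n$ grows. By Lemma~\ref{lem:reg} and~\eqref{eq:sizes},
$$\sum_{B\in G}\varphi(B)\le\frac{N(\mu^td+2\eta)}{\mu^{t-1}(d-2\xi)q}\le\frac{\mu d+\xi}{d-2\xi}\,q\le\Big(\mu+\frac{6\xi}d\Big)q.$$
Apply the Pippenger--Kahn theorem to the traces of the blocks of $G$ on $M\setminus S$. It follows that $M\setminus S$ is covered by at most $(1+\xi)(\mu+\frac{6\xi}d)q\le(\mu+\frac{6\xi}d+3\xi)q$ blocks of $G$.

\medskip
\noindent{\bf Step 3: the remaining vertices.}
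Every vertex of $R$ lies in some block of $G$, because it is typical. So the at most $2\xi q$ vertices in $S$ and in the bad parts can be covered by one block each. The blocks of $G$ through $r$ cover $R\setminus M_r$. Apart from these last blocks, we have used at most $(1-d+8\xi+\frac{6\xi}d)q\le(1-d+\frac{14\xi}d)q$ blocks.
\end{proof}

\subsection{The rule}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound follows from Lemma~\ref{lem:count}. For the upper bound, fix an integer $k\ge10$, let $\xi=k^{-2}$ and $t=k^8$, and let $\gamma$ be given by Proposition~\ref{prop:complete}. Let $L$ be large in terms of $k$. By Lemma~\ref{lem:design}, there is a $\gamma$-quasirandom $S(2,t,n)$ whose number of blocks satisfies
$$(1+\tfrac3k)L\le N\le(1+\tfrac4k)L.$$
The slots are the blocks. For $z\in Z(N,L)$ and $0\le j\le k$, define $u_j=u_j^z:\mc B\to[0,1]$ by truncating
$$(2k+2)z_B-(2j+1)$$
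to the interval $[0,1]$. Then $u_0\ge\dots\ge u_k$ and $\bar u_k\ge1-\frac LN\ge\frac2k$. In addition, for $j\ge1$ and $\|z-z'\|_\infty\le\frac1{2k+2}$,
\begin{equation}\label{eq:margin}
u_j^{z}(B)>0\quad\Longrightarrow\quad u_{j-1}^{z'}(B)=1.
\end{equation}
Let $R(z)$ be the set of vertices that are $\frac\xi2$-typical for all of $u_0,\dots,u_k$. Let $W(z)\subseteq R(z)$ be the set of vertices that are $\frac\xi4$-typical for all of them.

\begin{tcolorbox}
\begin{center}
The rule $Q$
\end{center}

{\bf Input:} A vector $z\in Z(N,L)$.

\begin{enumerate}
\item Choose $j\in[k]$ with $\bar u_{j-1}-\bar u_j\le\frac1k$.
\item Choose $r\in W(z)$ and a family $\mc C$ of blocks so that
\begin{itemize}
\item[(a)] $\mc C$ covers $R(z)$, and $u_j(B)>0$ for all $B\in\mc C$, and
\item[(b)] at most $(1-\bar u_j+\frac{15}k)q$ blocks of $\mc C$ avoid $r$.
\end{itemize}
\item Output $\mc C\cup\{B: r\in B\text{ and }u_{j-1}(B)=1\}$.
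\end{enumerate}
\end{tcolorbox}

{\em The choices exist.} The first exists because the $k$ differences sum to at most $1$. For the second, put each block $B$ in a set $G$ independently with probability $u_j(B)$. Since $q$ is linear in $n$, Hoeffding's inequality and the union bound give an outcome in which $|G[v]-u_j[v]|\le\frac\xi4$ for all $v$. By averaging over $v$, the density $d=\bar G$ satisfies $|d-\bar u_j|\le\frac\xi4$. So $d\ge\frac1k\ge4\xi$, and all the vertices of $R(z)$ are $\xi$-typical for $G$. By Lemma~\ref{lem:mix},
$$|V\setminus W(z)|\le(k+1)\frac{16n}{t\xi^2}\le\frac n2.$$
Proposition~\ref{prop:complete} now provides $r$ and $\mc C$, because $1-d+\frac{14\xi}d\le1-\bar u_j+\frac{15}k$.

\smallskip
{\em The output is small.} By~\eqref{eq:margin}, every output block through $r$ has $u_{j-1}(B)=1$. The number of such blocks is at most $q\cdot u_{j-1}[r]\le(\bar u_j+\frac2k)q$. Together with (b) and~\eqref{eq:sizes}, this gives
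$$|Q(z)|\le(1+\tfrac{17}k)q\le(1+\tfrac{17}k)\sqrt{(1+\tfrac5k)L}.$$

\smallskip
{\em Two copies meet.} Let $z,z',z''\in Z(N,L)$ be at pairwise distance at most $\frac\xi{8(2k+2)}$. Mark the choices made on $z'$ and $z''$ by one and two primes, and assume without loss of generality that $j'\le j''$. The functions $u_i^{z'}$ and $u_i^{z''}$ differ by at most $\frac\xi8$ everywhere, so
$$r'\in W(z')\subseteq R(z'').$$
Hence some block $B\in\mc C''\subseteq Q(z'')$ contains $r'$. This block has $u^{z''}_{j''}(B)>0$. By~\eqref{eq:margin},
$$u^{z'}_{j'-1}(B)\ge u^{z'}_{j''-1}(B)=1,$$
so $B\in Q(z')$. By~\eqref{eq:margin} again, $z_B>0$.

\smallskip
Proposition~\ref{prop:slots} implies that $\OV(\mc H)\le(1+\frac{17}k)\sqrt{(1+\frac5k)L}$ for all $L$ that are large in terms of $k$. Since $k$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:curve}]
The upper bound follows from Lemma~\ref{lem:count}. Let $s=\OV(\mc H)$. If $a\ge s$ then $\rho_a(\mc H)=1$. Otherwise, run an overlapping learner of size $s$ and keep $a$ uniformly chosen members of its output (or all of them, if there are fewer). A common predictor survives in both runs with probability at least $(a/s)^2=(1-o(1))a^2/L$.
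\end{proof}

\section{Other bounds}

\subsection{Two different learners}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Lemma~\ref{lem:count} shows that (1) implies (2). For the converse, arrange $ab$ slots in $b$ rows of length $a$. Let $Q_1(z)$ be a row that contains a largest coordinate of $z$. Let $Q_2(z)$ consist of one largest coordinate from each row. If $z^1$ and $z^2$ are close to $z\ne0$, then $z$ does not vanish on the row $Q_1(z^1)$, and the slot of $Q_2(z^2)$ in this row belongs to $\supp(z)$. So the rules meet everywhere, and Proposition~\ref{prop:slots} applies with $N=L=ab$.
\end{proof}

\subsection{More runs}

Let $c_m(N)$ be the least size of a rule on $N$ slots, $m$ copies of which meet everywhere. By Proposition~\ref{prop:slots}, if $\List(\mc H)\le N$ then $\OV_m(\mc H)\le c_m(N)$. Choosing a largest coordinate shows that $c_1(N)=1$, and choosing all the slots shows that $c_m(N)\le N$. For $m=2$, the next recursion imitates the triangular quorum system of Lov\'asz; see~\cite{PW}.

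\begin{lemma}\label{lem:rec}
For $m\ge2$, we have $c_m(N+N')\le\max\{N,\ c_{m-1}(N)+c_m(N')\}$.
\end{lemma}

\begin{proof}
Split the slots into sets $S$ and $S'$ of sizes $N$ and $N'$. Let $Q$ and $Q'$ be rules on them that attain $c_{m-1}(N)$ and $c_m(N')$. On input $z$, output $S$ if $\max_Sz\ge\max_{S'}z$, and otherwise output $Q(z|_S)\cup Q'(z|_{S'})$.

Consider $m$ inputs close to $z\ne0$. If at least one of them falls in the first case, then $z|_S\ne0$. At most $m-1$ of them fall in the second case, and so all the outputs share a slot of $\supp(z|_S)$. If all of them fall in the second case, then $z|_{S'}\ne0$, and the outputs share a slot of $\supp(z|_{S'})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
The lower bound follows from Lemma~\ref{lem:count}. We claim that for all $k,m\ge1$,
$$c_m\left(\binom{k+m-1}m\right)\le\binom{k+m-2}{m-1}.$$
This is clear if $k=1$ or $m=1$. Otherwise, apply Lemma~\ref{lem:rec} with $N=\binom{k+m-2}{m-1}$ and $N'=\binom{k+m-2}m$. By induction,
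$$c_{m-1}(N)+c_m(N')\le\binom{k+m-3}{m-2}+\binom{k+m-3}{m-1}=N,$$
which proves the claim. The case $m=2$ is the last statement of the theorem.

Now assume $2\le L<\infty$, let $k\ge2$ be minimal with $L\le\binom{k+m-1}m$, and let $y=\frac{k-1}m$. Then
$$\binom{k+m-2}{m-1}=\frac1y\binom{k+m-2}m<\frac Ly\qquad\text{and}\qquad L\le\big(e(1+y)\big)^m.$$
It follows that $\OV_m(\mc H)\le L\min\{1,\frac1y\}\le\frac{2L}{1+y}\le2e\cdot L^{1-1/m}$.
\end{proof}

\subsection{Projective planes}\label{sec:planes}

In this section we prove Theorem~\ref{thm:planes}. For $a\le2$, the sufficiency of $\List(\mc H)\le a^2-a+1$ follows from Theorem~\ref{thm:many}. For $a=3$, it follows from the next lemma.

\begin{lemma}\label{lem:fano}
$c_2(7)\le3$.
\end{lemma}

\begin{proof}
We first define rules $Q_1,Q_2,Q_3$ on a set $S$ of four slots, each of which outputs a pair, so that any two distinct ones meet everywhere. Let $E_1,E_2,E_3$ be the three perfect matchings on $S$. Given $z\ne0$, sort the slots so that $z_{(1)}\ge\dots\ge z_{(4)}$, and pick a largest number among
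$$z_{(1)}-z_{(2)},\qquad z_{(2)}-z_{(3)},\qquad z_{(3)}.$$
In these three cases, respectively, $Q_i$ outputs
\begin{itemize}
\item[(i)] the edge of $E_i$ that contains the first slot;
\item[(ii)] the first two slots;
\item[(iii)] the edge of $E_i$ that avoids the last slot.
\end{itemize}
The three numbers sum to $z_{(1)}>0$. So a case occurs for inputs close to $z$ only if its number is positive at $z$.

Apply two distinct rules to inputs close to $z$. If both are in case (ii), they output the same pair, and it lies in $\supp(z)$. If one is in case (i) and the other is in case (i) or (ii), then both outputs contain the unique largest slot of $z$. Finally, assume that one is in case (iii). Then $z$ has at most one zero coordinate, and the output of this rule lies in $\supp(z)$. This output intersects every edge of the other two matchings. When $z_{(2)}>z_{(3)}$ it also intersects the two largest slots of $z$, because it avoids one of the two smallest. So the two rules meet.

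Now add three more slots $T=\{1,2,3\}$. On input $z\ne0$, let $x=\max_Tz$ and $y=\max_Sz$, and output
\begin{itemize}
\item[(a)] $T$, if $x\ge2y$;
\item[(b)] three largest slots of $S$, if $y\ge2x$;
\item[(c)] $\{i\}\cup Q_i(z|_S)$, where $i$ is a largest slot of $T$, otherwise.
\end{itemize}
Consider two inputs close to $z\neq0$. They cannot be of types (a) and (b). If one of them has type (a) or (c) then $z|_T\ne0$, and if one of them has type (b) or (c) then $z|_S\ne0$. So an output of type (a) meets an output of type (a) or (c) in $\supp(z|_T)$. Two outputs of type (c) meet at $i\in\supp(z)$ if they use the same $i$, and by the first part of the proof otherwise.

It remains to compare type (b) with types (b) and (c). If $z$ has a zero coordinate in $S$, then an output of type (b) contains $\supp(z|_S)$, which the other output intersects. If not, then $S\subseteq\supp(z)$, and a triple in $S$ intersects every pair in $S$.
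\end{proof}

The set $T$ and the six sets $\{i\}\cup e$ with $e\in E_i$ are the lines of the Fano plane. Lemmas~\ref{lem:rec} and~\ref{lem:fano} also give $c_2(11)\le4$. Together with Theorem~\ref{thm:planes}, this shows that $\OV(\mc H)=4$ when $8\le\List(\mc H)\le11$.

For the necessary conditions, we use the following theorem. Given a probability distribution $\omega$ on sets, the \emph{weight} of a point is the probability that a set drawn from $\omega$ contains it.

\begin{theorem*}[F\"uredi~\cite{Fur}]
Let $a\ge2$, and let $\omega$ be a probability distribution whose support is a finite family of pairwise intersecting nonempty sets of size at most $a$. Then some point has weight at least $\frac1{a-1}$, unless the support is the set of lines of a projective plane of order $a-1$ (a triangle, if $a=2$).
\end{theorem*}

The next lemma is what separates the Fano plane from the larger planes.

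\begin{lemma}\label{lem:rigid}
Let $a\ge4$. If a set $B$ of size at most $a$ intersects all but at most one of the lines of a projective plane of order $a-1$, then $B$ is a line of this plane.
\end{lemma}

\begin{proof}
The set $B$ contains at least two points of the plane, so some line $\ell$ contains $k\ge2$ points of $B$. Each of the $a-k$ points of $\ell\setminus B$ lies on $a-1$ other lines, at most $a-k$ of which intersect $B$. So $B$ misses at least $(a-k)(k-1)$ lines. This number is at least $a-2\ge2$ unless $k=a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planes}]
It remains to prove the upper bounds on $\List(\mc H)$. The case $a=1$ follows from Lemma~\ref{lem:count}. Assume that $\OV(\mc H)\le a$ with $a\ge2$, and let $\Lambda=a^2-a+1$.

Fix $\eps>0$ and a small $\tau>0$. Let $\mc A$ be a shortlist learner of size $a$, two copies of which are $(\eps,\delta)$-overlapping, and execute it $T$ times independently. Let $\hat p(Y)$ be the fraction of the outputs that equal $Y$, and let $\hat\alpha(h)$ be the fraction that contain $h$. Call the outcome \emph{good} if the outputs pairwise intersect, all their members are $\eps$-accurate, and every $\hat p(Y)$ and every $\hat\alpha(h)$ is within $\tau$ of its expectation. By~\eqref{eq:unif}, we can choose $T$ and then $\delta$ so that, under every realizable distribution, the outcome is good with probability at least $1-\tau$.

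In a good outcome, some $h$ has $\hat\alpha(h)\ge a/\Lambda$. This holds by averaging if the outputs form a plane, and by F\"uredi's theorem otherwise. A uniformly random member of the output of $\mc A$ equals this $\eps$-accurate $h$ with probability at least $\frac1\Lambda-\tau$. Since $\tau$ is arbitrary,~\eqref{eq:CMY} gives $\List(\mc H)\le\Lambda$. This completes the proof of~(1).

\smallskip
Now let $a\ge4$. We reweight the outputs so that they are never uniform on a plane. In every projective plane of order $a-1$ whose points are predictors, mark the lexicographically last line. A plane is \emph{visible} if all its unmarked lines occur among the outputs. In a good outcome, Lemma~\ref{lem:rigid} implies that if a plane is visible, then every output is one of its lines. It also implies that at most one plane is visible, because two planes that share $\Lambda-1$ lines are equal.

If a plane is visible, let $\ell^*$ be its marked line, and let $\sigma=2\min_{\ell}\hat p(\ell)$, where the minimum is over its unmarked lines. Otherwise, let $\sigma=0$. Let $\omega$ be the distribution obtained from $\hat p$ by adding mass $\sigma$ to $\ell^*$ and normalizing. The weight of $h$ under $\omega$ is
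$$\Phi(h)=\frac{\hat\alpha(h)+\sigma\one_{\ell^*}(h)}{1+\sigma}.$$
These weights sum to at most $a$. Define a learner that returns each $h$ with probability $\Phi(h)/a$. With the remaining probability, and whenever the outputs do not pairwise intersect, it returns a fixed predictor. We need two properties of $\Phi$.

First, there is $c=c(a)>0$ so that $\max_h\Phi(h)\ge\frac a\Lambda+c$ in every good outcome. If no plane is visible, this follows from F\"uredi's theorem, as $\frac1{a-1}>\frac a\Lambda$. If a plane is visible, then $\omega$ belongs to the compact set of distributions on its lines that satisfy $\omega(\ell^*)\ge2\min_{\ell\ne\ell^*}\omega(\ell)$. This set does not contain the uniform distribution. The incidence matrix of a plane is invertible, so on this set the $\Lambda$ point weights, which sum to $a$, are never all equal. The claim follows by compactness, since up to isomorphism there are finitely many planes of order $a-1$.

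Second, the functions $\Phi$ of any two good outcomes differ by at most $10\tau$ everywhere. Indeed, their frequencies $\hat p$ and $\hat\alpha$ differ by at most $2\tau$. If $\sigma>4\tau$ in one of the outcomes, then the same plane is visible in the other, and the two values of $\sigma$ differ by at most $4\tau$. Otherwise, both values of $\sigma$ are at most $4\tau$. In both cases the numerators of $\Phi(h)$ differ by at most $6\tau$, and the denominators by at most $4\tau$.

Fix a realizable distribution, fix one good outcome, and let $h^*$ maximize $\Phi$ in it. The predictor $h^*$ belongs to one of the outputs, because every point of a plane lies on an unmarked line. So it is $\eps$-accurate. By the two properties, the learner returns $h^*$ with probability at least
$$\frac{1-\tau}a\Big(\frac a\Lambda+c-10\tau\Big).$$
For $\tau$ small in terms of $a$ alone, this exceeds $1/\Lambda$. So $\rho(\mc H)>1/\Lambda$, and~\eqref{eq:CMY} gives $\List(\mc H)\le\Lambda-1$.
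\end{proof}

\end{document}
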